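# A Randomized Three-Term Conjugate Gradient Method with Linear Memory and Polynomial Complexity on Convex Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a convex quadratic in $n$ variables, the conjugate gradient (CG) method stores a few vectors and, in exact arithmetic, needs at most $n$ steps however poor the conditioning. We prove a counterpart for convex polynomials of any degree $q$, including those with singular Hessians. The three-term method of Baluch et al. is restarted, preconditioned by the Hessian at one stored point, and applied to a regularized objective with a random linear term. Suppose that a ball containing a minimizer and a bound $V$ on the variation of the function over this ball are given. Then, in exact arithmetic and with any Wolfe steps, error $\varepsilon V$ is reached with high probability after $\mathrm{poly}(n,q)\log(1/\varepsilon)$ gradient evaluations, using a fixed number of vectors. With Hessian-vector products, a parameter-free version converges R-linearly in function value, almost surely, on every convex analytic function that attains its minimum. A finite-precision version for polynomials, with different inner routines, runs in expected polynomial time with $O(n\log(nq/\varepsilon))$ bits of memory, which is optimal for small $\varepsilon$. The exponents and constants are large, and the results are theoretical.

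## 1. Introduction

CG methods are chosen for large problems because they store no matrix. For the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

with gradient $g$ and minimum value $f^*$, they generate

$$x_{j+1}=x_j+\alpha_jd_j,\qquad d_0=-g_0,\qquad d_j=-g_j+\beta_jd_{j-1}. \tag{2}$$

With $y_{j-1}=g_j-g_{j-1}$, the classical parameters [1–4] include

$$\beta_j^{\rm HS}=\frac{g_j^Ty_{j-1}}{d_{j-1}^Ty_{j-1}},\qquad \beta_j^{\rm FR}=\frac{\|g_j\|^2}{\|g_{j-1}\|^2},\qquad \beta_j^{\rm PRP}=\frac{g_j^Ty_{j-1}}{\|g_{j-1}\|^2}. \tag{3}$$

The step usually satisfies the Wolfe conditions

$$f(x_{j+1})\le f(x_j)+\rho\alpha_jg_j^Td_j,\qquad g_{j+1}^Td_j\ge\sigma g_j^Td_j,\qquad 0<\rho<\sigma<1. \tag{4}$$

Zhang et al. [5] obtained sufficient descent by adding a multiple of $y_{j-1}$ to the direction. Baluch et al. [6] changed the denominator and proposed the BZAU direction

$$d_j=-g_j+\frac{(g_j^Ty_{j-1})d_{j-1}-(g_j^Td_{j-1})y_{j-1}}{\gamma_j},\qquad \gamma_j=-\eta g_{j-1}^Td_{j-1}+\mu|g_j^Td_{j-1}|, \tag{5}$$

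where $\mu>\eta\ge1$.

Such formulas aim to carry the efficiency of linear CG beyond quadratics. Table 1 of [6] shows how much is lost already at degree four. The quadratic DQDRTIC takes 5 iterations with 1000 variables, whereas NONDQUAR takes 7170 iterations with 30 variables. The latter is a convex quartic whose Hessian is singular at the solution.

Known linear rates for nonlinear CG and related methods [7–9] require uniform convexity and depend on condition numbers. For singular minimizers, Davis et al. [10, 11] proved nearly linear local convergence of adaptive gradient descent under fourth-order growth. Newton-type methods have global linear rates when the Hessian is multiplicatively stable [12], and for convex quartics with a rate that depends on the quartic part [13]. Slot et al. [14] bounded the minimizers of convex polynomials and deduced polynomial-time solvability by the ellipsoid method, which stores an $n\times n$ matrix.

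Woodworth and Srebro [15] asked how much memory fast convex minimization requires. For general convex functions, the known query bounds with linear memory are polynomial in $1/\varepsilon$ or exponential in $n$ [16]. The optimal query count requires superlinear memory [17], and stronger obstructions hold for feasibility problems [18]. To our knowledge, no linear-memory method was known to have complexity polynomial in $n$ and $\log(1/\varepsilon)$ on all convex polynomials, even of degree four.

We give a randomized method of this kind. It requires a ball containing a minimizer and, like the ellipsoid method, measures accuracy relative to the variation of $f$ on that ball. Its bound does not otherwise depend on the coefficients.

Section 2 explains the construction, and Section 3 states the algorithm. Section 4 proves the complexity bounds in exact arithmetic and applies them to polynomials and analytic functions. Section 5 treats finite precision.

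## 2. Motivation and Formula

A good preconditioner describes the shape of the current level set, which ordinarily takes about $n^2$ numbers. However, a single stored point, which we call the *anchor*, specifies the Hessian $B$ at that point. Linear CG applies $B^{-1}$ using at most $n$ Hessian-vector products.

For a convex polynomial, Markov's inequality shows that no Hessian on a level set is too large for the shape of that set. A Hessian can be far too small, as $x_1^4+x_2^4$ shows on the coordinate axes. The difficulty is therefore to find a good anchor.

To find one, we minimize the objective minus a random linear function $\xi^Tx$. The derivative of the minimizer with respect to $\xi$ is the inverse Hessian. Since the minimizer stays in a level set, this derivative cannot be large on average. We show that if the old anchor describes the level set up to a factor $L$, then the new one does so, with probability at least $1/2$, up to a factor $\mathrm{poly}(n,q)\sqrt L$. Because of the square root, a polynomial value of $L$ can be maintained indefinitely.

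Given a point $z_0$ and numbers $R,V>0$, the objective at stage $k$ is

$$F_k(x)=\frac{2^k}{V}\bigl(f(x)-f^*\bigr)+\frac{\|x-z_0\|^2}{R^2}. \tag{6}$$

Only derivatives and differences of $F_k$ are used, so $f^*$ need not be known.

Let $z_k$ be the anchor, $B=\nabla^2F_k(z_k)$, and $\|h\|_B^2=h^TBh$. Take a $B$-orthonormal basis $p_1,\dots,p_n$. Independently of it, draw independent numbers $\omega_1,\dots,\omega_n$ with density $\frac{15}{16}(1-w^2)^2$ on $[-1,1]$, which is the law of the median of five uniform variables. With $D$ specified below, put

$$\xi=\frac1{D\sqrt n}\sum_{i=1}^n\omega_iBp_i,\qquad G(x)=F_k(x)-\xi^Tx. \tag{7}$$

From now on $g_j=\nabla G(x_j)$. We minimize $G$ by the method (5) in the inner product of $B$:

$$d_0=-B^{-1}g_0,\qquad d_j=-B^{-1}g_j+\frac{(g_j^TB^{-1}y_{j-1})d_{j-1}-(g_j^Td_{j-1})B^{-1}y_{j-1}}{\gamma_j}. \tag{8}$$

Several ingredients have precedents. Reusing one Hessian for many steps is studied in [19]. Simulated annealing passes geometric information between stages through a stored covariance matrix [20]. Hessian-shaped noise occurs in the Newton–Langevin diffusion [21], and sampling with conjugate directions occurs in [22]. Integration by parts for randomly perturbed optimizers is standard in online learning [23]. The new point is that one perturbed minimizer can stand in for the stored matrix.

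## 3. Algorithm 1

*Step 0.* Given $z_0$, $R,V>0$, $\Lambda\ge4$, and the parameters of (4) and (5), set $k=0$ and

$$\begin{gathered}D=12\sqrt\Lambda,\qquad M=13nD^2,\qquad L=n(33D^2M)^2,\\ J=\lceil\log_2(28\Lambda^5L^3)\rceil,\qquad N=\Bigl\lceil\frac{2L\Lambda MJ}{\rho(1-\sigma)}\Bigr\rceil.\end{gathered} \tag{9}$$

*Step 1.* With $B=\nabla^2F_k(z_k)$, generate $p_1,\dots,p_n$ one at a time by Lemma 4 and accumulate $\xi$ by (7).

*Step 2.* From $x_0=z_k$, take $N$ steps along the directions (8), each satisfying the Wolfe conditions for $G$. Stop earlier if a gradient vanishes. Call the last point $\bar x$.

*Step 3.* With $B^+=\nabla^2F_{k+1}(\bar x)$, generate a $B^+$-orthonormal basis $p_1^+,\dots,p_n^+$ one vector at a time. Let $r_i$ be the first $r\in\{1,\frac12,\frac14,\dots\}$ that passes the test

$$F_{k+1}(\bar x+rp_i^+)\le F_{k+1}(\bar x)+9. \tag{10}$$

If $r$ falls below $L^{-1/2}$, reject $\bar x$ and go to Step 1.

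*Step 4.* If $D^2\sum_i r_i^{-2}\le L$, accept $\bar x$: set $z_{k+1}=\bar x$ and increase $k$ by one. In either case go to Step 1.

One pass from Step 1 is called a *trial*. The matrices are never formed, and only a fixed number of vectors is stored.

## 4. Global Convergence and Complexity

Arithmetic is exact in this section. Constants in $O(\cdot)$ depend only on $\rho$ and $\sigma$, except in the proof of Lemma 3(b). Write

$$\Delta f(x;h)=f(x)-2f(x+h/2)+f(x+h).$$

*Definition 1.* A convex $C^3$ function $f$ has *Markov constant* $\Lambda\ge4$ on a convex set $E$ if, whenever $x,x+h\in E$,

$$\nabla^2f(x)[h,h]\le\Lambda\,\Delta f(x;h),\qquad |\nabla^3f(x)[h,h,h]|\le\Lambda^2\Delta f(x;h). \tag{11}$$

This condition is affine invariant and allows singular Hessians. It is preserved by sums and positive multiples, and convex quadratics satisfy it with $\Lambda=4$.

*Assumptions 2.* The function $f$ is convex and $C^3$ on $\mathbb R^n$.

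(A1) There is a minimizer $x^*$ with $\|x^*-z_0\|\le R$, and $f(x)-f^*\le V$ whenever $\|x-z_0\|\le R$.

(A2) The function $f$ has Markov constant $\Lambda$ on the ball $\|x-z_0\|\le4R$.

**Lemma 3.** *(a) A convex polynomial of degree at most $q$, where $q\ge2$, has Markov constant $2q^4$ on $\mathbb R^n$.*

*(b) A convex real analytic function on $\mathbb R^n$ that is bounded below has a finite Markov constant on every closed ball $E$.*

*Proof.* Let $\phi(t)=f(x+th)$ and $\Delta=\Delta f(x;h)$. On $[0,1]$, the chord of $\phi$ minus $\phi$ is concave, vanishes at both ends, and equals $\Delta/2$ at the midpoint. It therefore lies in $[0,\Delta]$. Hence $\phi$ is within uniform distance $\Delta/2$ of an affine function.

(a) Markov's inequality [24] states that $\max_{[0,1]}|P'|\le2q^2\max_{[0,1]}|P|$ for polynomials of degree at most $q$. Repeated application gives $\phi''(0)\le2q^4\Delta$ and $|\phi'''(0)|\le4q^6\Delta$.

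(b) If $f$ is affine on a line, then it is constant on that line and, by convexity, on each parallel line. The directions of such lines form a subspace $W$. Projecting $h$ onto $W^\perp$ changes no term in (11). So let $h=sv$, with $v$ a unit vector in $W^\perp$ and $0<s\le\operatorname{diam}E$.

Let $b_i$ be the $i$th derivative of $t\mapsto f(x+tv)$ at zero. By analyticity, some $b_i$ with $i\ge2$ is nonzero. By compactness, there are $m\ge3$ and $c>0$ such that $\sum_{i=2}^m|b_i|\ge c$ for all $(x,v)$. Thus $A=\sum_{i=2}^m|b_i|s^i\ge cs^m$ for $s\le1$.

By equivalence of norms, the Taylor polynomial of $\phi$ of degree $m$ has uniform distance at least $c_mA$ from the affine functions, where $c_m>0$. The remainder is uniformly $O(s^{m+1})$. Hence $\Delta\ge c_mA$ for all $s$ below some $s_0>0$, which gives (11) for these $s$. For $s\ge s_0$, the quantity $\Delta$ is positive and continuous on a compact set, and the derivatives are bounded. □

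**Lemma 4.** *For $B\succ0$, a $B$-orthonormal basis can almost surely be generated one vector at a time, with $O(n)$ products by $B$ and a fixed number of stored vectors.*

*Proof.* Draw the diagonal of a diagonal matrix $T$ and the entries of a vector $b$ independently and uniformly from $[1,2]$. Apply linear CG from zero to $Av=b$, where $A=TBT$. It produces $n$ nonzero $A$-conjugate directions $v_i$ provided that $\det[b,Ab,\dots,A^{n-1}b]\ne0$. Then $p_i=Tv_i/\|Tv_i\|_B$ is the required basis.

The determinant is a polynomial in $(T,b)$, so it suffices to show that it is not identically zero. Take $T^2=\operatorname{diag}(s,\dots,s^n)$ with $s>\operatorname{cond}B$. Since $\lambda_{\min}(B)T^2\preceq A\preceq\lambda_{\max}(B)T^2$, the eigenvalues of $A$ are distinct. Hence $A$ has a cyclic vector. □

We next prove sufficient descent and show that the Wolfe steps are long on average. The term $\mu|g_j^Td_{j-1}|$ in the BZAU denominator lets the proof cover steps that overshoot the minimum along the line.

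**Lemma 5.** *Suppose that $\nabla^2G\preceq LB$ on $\{G\le G(x_0)\}$ and that $g_0,\dots,g_N\ne0$. Then the directions (8) with Wolfe steps satisfy*

$$g_j^Td_j=-\|g_j\|_{B^{-1}}^2,\qquad \sum_{j<N}\alpha_j\ge\frac{(1-\sigma)N}{2L}. \tag{12}$$

*Proof.* After a linear change of variables, $B=I$. Write $y=y_{j-1}$, $d=d_{j-1}$, and $\alpha=\alpha_{j-1}$. Then

$$d_j=-g_j+\gamma_j^{-1}(dy^T-yd^T)g_j.$$

The matrix in parentheses is skew-symmetric and has norm at most $\|d\|\|y\|$. This proves the first identity. It also shows that $c_j=\|d_j\|^2/\|g_j\|^2$ satisfies

$$1\le c_j\le1+\|y\|^2\|d\|^2/\gamma_j^2.$$

We have $y=\alpha\bar Hd$, where the averaged Hessian satisfies $0\preceq\bar H\preceq LI$. Thus $\|y\|^2\le L\alpha\,y^Td$. Also $\gamma_j\ge y^Td$ and $\gamma_j\ge\|g_{j-1}\|^2$. Therefore $c_j\le1+L\alpha c_{j-1}$.

The second Wolfe condition gives $(1-\sigma)\|g_{j-1}\|^2\le y^Td\le L\alpha\|d\|^2$, that is, $1\le L\alpha c_{j-1}/(1-\sigma)$. Hence

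$$c_j\le\frac{2L\alpha_{j-1}}{1-\sigma}\,c_{j-1}.$$

Since $c_0=1\le c_N$, the geometric mean of $\alpha_0,\dots,\alpha_{N-1}$ is at least $(1-\sigma)/(2L)$. So is their arithmetic mean. □

Assumptions 2 are in force from here through Theorem 12. By (6),

$$0\le F_k\le F_{k+1}\le2F_k,\qquad F_k(x^*)\le1.$$

The convex body $S_k=\{F_k\le16\}$ lies in the ball of (A2), so $F_k$ satisfies (11) on $S_k$. Let $\|\cdot\|_{(k)}$ be the norm whose closed ball of radius $D$ is $S_k-S_k$. In particular, $S_k$ has diameter $D$ in this norm.

**Lemma 6.** *(i) If $x\in S_k$, then $\nabla^2F_k(x)[h,h]\le\|h\|_{(k)}^2$ and $|\nabla F_k(x)^Th|\le\sqrt{2F_k(x)}\,\|h\|_{(k)}$.*

*(ii) If $a=\sqrt{F_k(x)}+\|h\|_{(k)}/\sqrt2<4$, then $F_k(x+h)\le a^2$.*

*(iii) If $F_k(x)\le9$, then $|\nabla^3F_k(x)[h,h,v]|\le\Lambda^2\|h\|_{(k)}^2\|v\|_{(k)}$.*

*Proof.* (i) For $y\in S_k$, (11) gives $\nabla^2F_k(x)[y-x,y-x]\le32\Lambda$. By the triangle inequality, $\nabla^2F_k(x)[h,h]\le128\Lambda\le D^2$ on $S_k-S_k$. This is the first bound.

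Now let $\|v\|_{(k)}=1$ and $b=-\nabla F_k(x)^Tv>0$. The ray $x+tv$ stays in $S_k$ up to the minimizer of $F_k$ on it, and the second derivative along this part is at most one. So the minimizer has $t\ge b$, and $0\le F_k(x+bv)\le F_k(x)-b^2/2$. This is the second bound.

(ii) By (i), $\sqrt{F_k}$ has Lipschitz constant $1/\sqrt2$ on $S_k$. The segment from $x$ to $x+h$ therefore cannot reach the boundary of $S_k$, and the bound follows.

(iii) Let $\|h\|_{(k)}=1$. Then $x+h\in S_k$ by (ii), and $\Delta F_k(x;h)\le1/4$ by (i). Thus the cubic form $C(h)=\nabla^3F_k(x)[h,h,h]$ satisfies $|C(h)|\le\Lambda^2\|h\|_{(k)}^3/4$ for all $h$. Apply this bound, for unit vectors $h$ and $v$, to the identity

$$6\nabla^3F_k(x)[h,h,v]=C(v+h)+C(v-h)-2C(v).\qquad\square$$

*Definition 7.* The anchor $z_k$ is *good* if $F_k(z_k)\le6$ and $\|h\|_{(k)}^2\le L\|h\|_B^2$ for all $h$, where $B=\nabla^2F_k(z_k)$.

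The next three lemmas concern one trial from a good anchor. By Lemma 6,

$$\|h\|_B\le\|h\|_{(k)}\le\sqrt L\,\|h\|_B,\qquad \nabla^2G\preceq LB\ \text{ on }S_k. \tag{13}$$

Let $u$ be the minimizer of $G$, and put $H=\nabla^2F_k(u)$ and $e(x)=G(x)-G(u)$. We call a point $\bar x\in S_k$ *accurate* if

$$e(\bar x)\le1,\qquad\text{and}\qquad e(\bar x)\le7\cdot2^{-J}\ \text{ in case }B\preceq MH. \tag{14}$$

**Lemma 8.** *(i) For $x,y\in S_k$, we have $|\xi^T(x-y)|\le1$. If $F_k(x)<15$, then $\{G\le G(x)\}\subset S_k$ and*

$$G\bigl(x-L^{-1}B^{-1}\nabla G(x)\bigr)\le G(x)-\|\nabla G(x)\|_{B^{-1}}^2/(2L). \tag{15}$$

*(ii) We have $u\in S_k$ and $e(z_k)\le7$. For $x\in S_k$,*

$$F_k(x)\le2+e(x),\qquad \|x-u\|_H^2\le\Lambda e(x). \tag{16}$$

*(iii) Let a finite sequence start at $z_k$ and satisfy $G(x_{j+1})\le G(x_j)-a_j\|g_j\|_{B^{-1}}^2$, with $a_j\ge0$ and $\sum_j a_j\ge\Lambda MJ$. Its last point has $e\le1/2$, and it has $e\le7\exp(-J)$ if $B\preceq MH$. In particular, Step 2 returns an accurate point.*

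*Proof.* (i) We have $\|\xi\|_{B^{-1}}=\|\omega\|/(D\sqrt n)\le1/D$ and $\|x-y\|_B\le D$. Consequently, every point of $\{G\le G(x)\}\cap S_k$ has $F_k\le F_k(x)+1<16$. The convex set $\{G\le G(x)\}$ contains $x$ and misses the boundary of $S_k$, so it lies in $S_k$. By (13), the minimizing step along $-B^{-1}\nabla G(x)$ is at least $1/L$, and (15) follows.

(ii) Part (i) gives $u\in S_k$ and $e(z_k)\le F_k(z_k)+1\le7$. From $G(x)\le G(x^*)+e(x)$ we get the first bound in (16). The second follows from (11), because

$$\Delta F_k(u;x-u)=\Delta G(u;x-u)\le e(x).$$

(iii) All points of the sequence lie in $S_k$, and convexity gives $e(x_j)\le\|g_j\|_{B^{-1}}\|x_j-u\|_B$. If the last point had $e>1/2$, then $\|g_j\|_{B^{-1}}>1/(2D)$ for all $j$. The total decrease would be at least $\Lambda MJ/(4D^2)\ge13$, contradicting $e(z_k)\le7$.

If $B\preceq MH$, then (16) gives $\|g_j\|_{B^{-1}}^2\ge e(x_j)/(\Lambda M)$. Hence $e(x_{j+1})\le e(x_j)\exp(-a_j/(\Lambda M))$, which proves the second bound.

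Step 2 either finds $u$ or, by Lemma 5, satisfies the hypothesis with $a_j=\rho\alpha_j$. □

We use John's theorem [25] in the following form. There is a matrix $Q=\sum_ic_ia_ia_i^T$, with $c_i>0$ and $\sum_ic_i=n$, such that

$$|a_i^Th|\le\|h\|_{(k)},\qquad \|h\|_{(k)}^2\le h^TQh\qquad\text{for all }h. \tag{17}$$

The matrix $Q$ appears only in the analysis. The next lemma is the central estimate.

**Lemma 9.** *With probability at least $1/2$ over $\omega$,*

$$\operatorname{tr}(BH^{-1})\le M\qquad\text{and}\qquad \operatorname{tr}(QH^{-1})\le Y:=M\sqrt{nL}=\frac{L}{33D^2}. \tag{18}$$

*Proof.* Let $P=[p_1,\dots,p_n]$, so that $PP^T=B^{-1}$. Since $F_k$ is strongly convex and $\nabla F_k(u)=\xi$, the point $u$ is a $C^1$ function of $\omega$, with

$$\frac{\partial u}{\partial\omega}=\frac{H^{-1}BP}{D\sqrt n}.$$

The negative logarithmic derivative of the density of $\omega_i$ is $s_i=4\omega_i/(1-\omega_i^2)$. The $s_i$ are independent, with mean zero and variance 10. The density vanishes on the boundary of the cube, so integration by parts gives $\mathbb E[\partial u/\partial\omega]=\mathbb E[(u-z_k)s^T]$. Multiplying by $P^T$ and putting $\zeta=Ps$, we obtain

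$$\mathbb E[H^{-1}]=D\sqrt n\;\mathbb E[(u-z_k)\zeta^T],\qquad \mathbb E[\zeta\zeta^T]=10B^{-1}. \tag{19}$$

For every $\omega$, we have $\|u-z_k\|_B\le\|u-z_k\|_{(k)}\le D$. Therefore

$$\mathbb E\operatorname{tr}(BH^{-1})\le D^2\sqrt n\;\mathbb E\|\zeta\|_B\le\sqrt{10}\,nD^2\le M/4.$$

By (13) and (17), $\|a_i\|_{B^{-1}}\le\sqrt L$ and $|a_i^T(u-z_k)|\le D$. So (19) also gives

$$\mathbb E[a_i^TH^{-1}a_i]\le D^2\sqrt n\;\mathbb E|a_i^T\zeta|\le D^2\sqrt{10nL}.$$

Summing with the weights $c_i$ yields $\mathbb E\operatorname{tr}(QH^{-1})\le Y/4$. Both traces are nonnegative, so each bound in (18) fails with probability at most $1/4$. □

**Lemma 10.** *Let $\bar x$ be accurate. If $\bar x$ is accepted, then it is a good anchor for stage $k+1$. If (18) holds, then $\bar x$ is accepted.*

*Proof.* By (16), $F_k(\bar x)\le3$, so $F_{k+1}(\bar x)\le6$. We use only two properties of the test (10).

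(T1) If $r$ passes, then $\bar x+rp_i^+\in S_{k+1}$.

(T2) If $r\|p_i^+\|_{(k)}\le1/2$, then $r$ passes.

The first is immediate. The second follows from Lemma 6(ii), which gives

$$F_{k+1}(\bar x+rp_i^+)\le2\Bigl(\sqrt3+\frac1{2\sqrt2}\Bigr)^2<8.7. \tag{20}$$

Suppose that $\bar x$ is accepted. By (T1), $\|p_i^+\|_{(k+1)}\le D/r_i$. Expanding $h$ in this basis and applying the Cauchy–Schwarz inequality, we get

$$\|h\|_{(k+1)}^2\le D^2\Bigl(\sum_ir_i^{-2}\Bigr)\|h\|_{B^+}^2\le L\|h\|_{B^+}^2.$$

So the new anchor is good.

Now suppose that (18) holds. Then $B\preceq MH$, and $\|h\|_{(k)}^2\le Y\|h\|_H^2\le L\|h\|_H^2$. By (14), (16), and the choice of $J$,

$$\|\bar x-u\|_{(k)}^2\le7L\Lambda2^{-J}\le\frac1{4\Lambda^4L^2}.$$

On the segment from $u$ to $\bar x$ we have $F_k\le3$. Lemma 6(iii) therefore gives

$$\nabla^2F_k(\bar x)[h,h]\ge\bigl(1-\Lambda^2L\|\bar x-u\|_{(k)}\bigr)\|h\|_H^2\ge\tfrac12\|h\|_H^2.$$

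Hence $B^+\succeq\nabla^2F_k(\bar x)\succeq H/2$, and

$$\sum_i\|p_i^+\|_{(k)}^2\le\operatorname{tr}\bigl(Q(B^+)^{-1}\bigr)\le2Y.$$

By (T2), the first passing steps satisfy $r_i^{-2}\le1+16\|p_i^+\|_{(k)}^2$. Thus $\sum_ir_i^{-2}\le n+32Y\le33Y=L/D^2$. No $r_i$ is below $L^{-1/2}$, and Step 4 accepts. □

**Theorem 11.** *Under Assumptions 2, and for any choice of Wolfe steps, the anchors of Algorithm 1 satisfy*

$$f(z_k)-f^*\le6V2^{-k}.$$

*Each trial uses $N=O(n^4\Lambda^6\log(n\Lambda))$ line searches and $O(nN)$ further function values, gradients, and Hessian-vector products. For $\varepsilon,\delta\in(0,1)$, the error after*

$$m=\lceil4\log_2(6/\varepsilon)+8\ln(1/\delta)\rceil$$

*trials is at most $\varepsilon V$ with probability at least $1-\delta$.*

*Proof.* We have $F_0(z_0)\le1$ and $B=\nabla^2F_0(z_0)\succeq2I/R^2$. If $\|h\|_B\le1$, then $\|h\|\le R$, so $F_0(z_0+h)\le2$ and $\|h\|_{(0)}\le D\le\sqrt L$. Thus $z_0$ is good.

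By Lemmas 8 and 10, every anchor is good, and $F_k(z_k)\le6$ gives the error bound. By Lemmas 9 and 10, each trial is accepted with conditional probability at least $1/2$. Hoeffding's inequality shows that $m$ trials yield fewer than $m/4$ acceptances with probability at most $\exp(-m/8)$.

Each iteration of Step 2 needs one linear CG solve with $B$, and hence at most $n$ products. Steps 1 and 3 need $O(n\log L)$ evaluations. □

Nesterov's recurrence [26] lowers the cost of Step 2. Define **Algorithm 2** by replacing that step with $J$ cycles of $\ell=\lceil2\sqrt{L\Lambda M}\rceil$ iterations

$$x_{j+1}=w_j-L^{-1}B^{-1}\nabla G(w_j),\qquad w_{j+1}=x_{j+1}+\frac j{j+3}(x_{j+1}-x_j),\qquad w_0=x_0. \tag{21}$$

The first cycle starts at $z_k$, and each later cycle starts at the last $x_j$ of the preceding one.

**Theorem 12.** *Under Assumptions 2, Algorithm 2 has the error and probability bounds of Theorem 11. Each trial uses $O(n^3\Lambda^3\log(n\Lambda))$ function values, gradients, and Hessian-vector products, and no Wolfe search.*

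*Proof.* It suffices to show that the output is accurate. The argument is the usual one, but we must check that it takes place inside $S_k$.

Put $x_{-1}=x_0$, and suppose inductively that

$$G(x_j)+\tfrac L2\|x_j-x_{j-1}\|_B^2\le G(z_k).$$

By Lemma 8(i) and (13), $F_k(x_j)+\frac12\|w_j-x_j\|_{(k)}^2\le7$. Lemma 6(ii) gives $F_k(w_j)\le14$, so (15) holds at $w_j$. Together with convexity, this yields

$$G(x_{j+1})\le G(v)+\tfrac L2\bigl(\|w_j-v\|_B^2-\|x_{j+1}-v\|_B^2\bigr)\qquad\text{for all }v.$$

Taking $v=x_j$ continues the induction.

Now take $v=(jx_j+2u)/(j+2)$ and put $v_j=x_j+\frac{j+2}2(w_j-x_j)$. Then

$$(j+2)^2e(x_{j+1})+2L\|v_{j+1}-u\|_B^2\le j(j+2)e(x_j)+2L\|v_j-u\|_B^2.$$

Telescoping gives

$$e(x_\ell)\le\frac{2L\|x_0-u\|_B^2}{(\ell+1)^2}\le\frac{\|x_0-u\|_B^2}{2\Lambda M}.$$

This is always at most $D^2/(2\Lambda M)<1$. If $B\preceq MH$, it is at most $e(x_0)/2$ by (16). After $J$ cycles, (14) holds. □

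We now apply these bounds to polynomials and analytic functions.

**Theorem 13.** *Let $f$ be a convex polynomial of degree at most $q$, where $q\ge2$, satisfying (A1). Take $\Lambda=2q^4$ and $\varepsilon,\delta\in(0,1)$. In exact arithmetic and with probability at least $1-\delta$, Algorithms 1 and 2 reach $f-f^*\le\varepsilon V$ within*

$$O\Bigl(n^5q^{25}\log(nq)\log\frac2{\varepsilon\delta}\Bigr)\qquad\text{and}\qquad O\Bigl(n^3q^{13}\log(nq)\log\frac2{\varepsilon\delta}\Bigr)$$

*gradient evaluations, respectively. They store a fixed number of vectors and $O(q)$ scalars.*

*Proof.* Lemma 3 gives (A2). The map $t\mapsto g(x+tv)$ is a polynomial of degree at most $q-1$, so a Hessian-vector product is a fixed linear combination of $q$ gradients. Likewise, $q$ gradients determine the polynomial $t\mapsto f(x+tv)-f(x)$. A Wolfe search, or the backtracking in (10), then needs no further evaluations. Apply Theorems 11 and 12. □

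**Theorem 14.** *There is a randomized method that stores a fixed number of vectors, needs no problem constants, and has the following property in exact arithmetic. Let $f$ be convex and real analytic on $\mathbb R^n$ and attain its minimum, and let $z_0$ be arbitrary. Then there is $c=c(f,z_0)>0$ such that, almost surely,*

$$f(\hat x_T)-f^*\le\exp(-cT)\qquad\text{for all large }T.$$

*Here $\hat x_T$ is the output after $T$ function values, gradients, and Hessian-vector products.*

*Proof.* Enumerate the triples $(R,V,\Lambda)$ of positive integers with $\Lambda\ge4$. In round $i=1,2,\dots$, for each $j\le i$ in turn, run Algorithm 2 from $z_0$ with the $j$th triple for $2^{i-j}$ evaluations. Keep the best final anchor found so far. Every run is well defined because each $F_k$ is strongly convex. The first $i$ rounds cost at most $2^{i+2}$ evaluations.

By Lemma 3, some triple satisfies Assumptions 2. In every sufficiently late round $i$, its run completes $m_i\ge c'2^i$ trials, for a constant $c'>0$. Its error is at most $6V2^{-m_i/4}$, except with probability $\exp(-m_i/8)$. These probabilities are summable, and the Borel–Cantelli lemma finishes the proof. □

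The same proof applies to Algorithm 1 if each Wolfe search is counted as one operation.

## 5. Finite Precision

Finite termination of linear CG can be destroyed by rounding, and a count of real numbers is a weak measure of memory. We therefore also prove a bound in bits, the measure used in [15–18]. The random anchors are retained, while the CG routines are replaced.

Normalize $z_0=0$ and $R=V=1$, and let $\Lambda$ be an integer. A *$b$-bit oracle* is a deterministic procedure that returns $f(x)-f(0)$ and the entries of $g(x)$ with absolute error at most $2^{-b}$. It may report overflow for a number whose modulus exceeds $2^b$.

**Theorem 15.** *Let Assumptions 2 hold with this normalization, and let $0<\varepsilon<1$. For a suitable $b=O(\log(n\Lambda/\varepsilon))$, a randomized algorithm with a $b$-bit oracle returns a point with $f-f^*\le\varepsilon$ using*

$$O\bigl(n\log(n\Lambda/\varepsilon)\bigr)$$

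*bits of memory. Its expected numbers of queries and bit operations are polynomial in $n$, $\Lambda$, and $\log(1/\varepsilon)$. For convex polynomials of degree at most $q$, where $q\ge2$, one may take $\Lambda=2q^4$.*

*Proof.* The algorithm stops at stage $\lceil\log_2(6/\varepsilon)\rceil$. Put $\Gamma=n\Lambda/\varepsilon$. Call a quantity *moderate* if it is bounded by a fixed power of $\Gamma$. Call an error *negligible* if it can be made smaller than any prescribed fixed power of $1/\Gamma$ by taking $b$ to be a sufficiently large constant multiple of $\log\Gamma$.

*Part 1: Matrix entries.* By convexity, $S_k$ contains the image of the unit ball under the contraction with center $x^*$ and ratio $2^{-k}$. Hence $\|h\|_{(k)}\le2^kD\|h\|$. By Lemma 6, the first two derivatives of $F_k$ are moderate on $S_k$, and the third is moderate where $F_k\le9$.

At a point with $F_k\le6$, a forward difference of gradients therefore gives each Hessian entry with negligible error. Rounding the upper triangle defines a symmetric approximation to $B$ with $O(b)$-bit entries. These entries are recomputed whenever they are needed.

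*Part 2: Linear algebra.* Any minor of this approximation can be found exactly in polynomial time with $O(nb)$ bits. The modular method below is standard; see [27] for faster linear-space routines.

Scale the submatrix to an integer matrix $A$. Modulo a prime larger than $n$, compute $\operatorname{tr}A^j$ for $j\le n$ by applying $A$ repeatedly to one coordinate vector at a time. Newton's identities give the determinant modulo that prime, using $O(n)$ residues. By Hadamard's inequality, the determinant has $O(nb)$ bits. Incremental Chinese remaindering over $O(nb)$ primes of $O(\log(nb))$ bits recovers it.

Let $B_i$ be the leading $i\times i$ block of the exact Hessian $B$, and let $\mathbf e_i$ be the $i$th coordinate vector. The vectors

$$p_i=\frac{B_i^{-1}\mathbf e_i}{\sqrt{\mathbf e_i^TB_i^{-1}\mathbf e_i}},$$

padded with zeros, are $B$-orthonormal. Since $B\succeq2I$ and $\|B\|$ is moderate, a negligible change in $B$ changes them negligibly. By Cramer's rule, they can thus be computed one at a time with negligible error.

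Draw only the leading $O(b)$ digits of the uniform variables that define $\omega$. We then obtain $\xi$ and, for $x\in S_k$, the vector $B^{-1}\nabla G(x)=\sum_ip_ip_i^T\nabla G(x)$, both with negligible error. Lemma 9 applies to the exact $B$, $p_i$, and $\omega$.

*Part 3: The inner iteration.* Replace Step 2 by $2L\Lambda MJ$ applications of the map

$$x\mapsto x-L^{-1}B^{-1}\nabla G(x).$$

By (15) and Lemma 8(iii), the exact iteration ends with $e\le1/2$, and with $e\le7\exp(-J)$ if $B\preceq MH$. Its iterates have $F_k\le7$.

By (13), the map is nonexpansive on $S_k$ in the norm $\|\cdot\|_B$, so the errors of successive steps at most add. The number of steps is moderate. By induction and Lemma 6(ii), the computed iterates remain in $S_k$ and negligibly close to the exact ones. Both bounds in (14) have slack at least $2^{-J}$, and $2^J$ is moderate. The computed output $\bar x$ is therefore accurate.

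*Part 4: The test.* Since $F_{k+1}(\bar x)\le6$, Parts 1 and 2 also apply to $B^+$. Evaluate (10) at the computed points with error below $0.1$, treating overflow as failure.

A passing computed point has $F_{k+1}\le15.1$. By Lemma 6(ii), the exact point lies in $S_{k+1}$, which is (T1). Under the hypothesis of (T2), inequality (20) shows that the computed point has $F_{k+1}<8.8$, so it passes. Lemma 10 thus remains valid.

All anchors are good, and each stage takes at most two trials in expectation. A trial takes polynomial time. It stores a fixed number of vectors with $O(b)$-bit entries and a fixed number of $O(nb)$-bit integers. □

For $\varepsilon\le1/(4n\Lambda)$, this memory bound is optimal up to a constant among methods that hold their answer in memory. Indeed, consider $f(x)=\|x-c\|^2/4$ with $\|c\|\le1$. An $\varepsilon$-solution lies within $2\sqrt\varepsilon$ of $c$, so at least $(2\sqrt\varepsilon)^{-n}$ different answers must be representable. This takes $\frac n2\log_2\frac1{4\varepsilon}$ bits.

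## 6. Conclusion

Linear CG combines low storage with an iteration count free of condition numbers. With randomization, and a known ball and variation bound, this combination extends to all convex polynomials, and a finite-precision version attains it in bits. With Hessian-vector products, the same construction gives almost sure linear convergence in function value on convex analytic functions that attain their minimum.

The results concern the preconditioned and perturbed method, not the unmodified recurrence (5). We have not optimized the exponents or constants and report no experiments. It remains open whether the randomization can be removed, and whether the dependence on $n$ can approach the linear count of the quadratic case.
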